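\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\allowdisplaybreaks[4]
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\hatX}{\hat{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Scalar Log-Concave Sources Are Successively Refinable Under Absolute Error and Perfect Perception With Unlimited Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which memoryless sources can be compressed in layers at no cost in rate when every reconstructed sequence must have exactly the distribution of the source sequence and common randomness is unlimited. We prove that, under absolute error, every source with a log-concave density on the real line or a log-concave mass function on the integers has this property, for any finite number of layers and all positive distortion levels. Without the perception constraint the statement is false, already for the uniform source on five consecutive integers. On the integers the result is sharp in two ways: log-concavity cannot be weakened to $s$-concavity for any $s<0$, and absolute error cannot be replaced by another monotone difference distortion measure, apart from rescaling its two branches. Furthermore, among distortion measures on a finite alphabet that vanish exactly on the diagonal, we determine those under which every source is refinable in this sense: they are the clockwise distances on a circle. In particular, the classical theorem that all finite-alphabet sources are refinable under Hamming distortion survives perfect perception only for binary alphabets.
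\end{abstract}

\section{Introduction}
Rate-distortion theory gives the smallest rate at which a source can be described within a given distortion~\cite{Shannon}. Its optimal reconstructions generally do not have the statistics of the source, and so they can look unnatural. The rate-distortion-perception (RDP) theory of Blau and Michaeli~\cite{Blau} therefore also constrains the distribution of the reconstruction. The most demanding constraint, strong-sense perfect perception, asks that the whole reconstructed block be distributed as the source block. For a single decoder, coding theorems under this constraint were proved by Saldi \emph{et al.}~\cite{Saldi}, Wagner~\cite{Wagner}, and Chen \emph{et al.}~\cite{Chen}.

A progressive code serves several decoders, each reading a longer prefix of one bit stream. This is the successive refinement (SR) problem~\cite{Koshelev,EC,Rimoldi}, and its basic question is whether every prefix can be as good as a code designed for that rate alone. If so, the source is called successively refinable. Equitz and Cover~\cite{EC} established this property for Gaussian sources under squared error, Laplacian sources under absolute error, and all finite-alphabet sources under Hamming distortion. It also holds for discrete sources under logarithmic loss~\cite{No}. It fails for a ternary source of Gerrish under absolute error~\cite{EC} and for certain Gaussian mixtures under squared error~\cite{Chow}, although under squared error the loss is at most half a bit~\cite{Lastras}.

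Less is known under a perception constraint. Zhang \emph{et al.}~\cite{Zhang} constrained the marginals of the reconstruction and proved, under squared error, exact refinability for Gaussian sources and approximate refinability for general ones. Recently, Yang \emph{et al.}~\cite{Yang} found the two-layer rate region of a finite-alphabet source under strong-sense perfect perception, and showed that Bernoulli sources remain refinable under Hamming distortion when common randomness is unlimited. Both exact results concern sources that are refinable classically and whose optimal test channels have closed forms. They leave open whether the perception constraint ever changes the answer.

In this paper, we show that, with unlimited common randomness, it changes the answer in both directions. Our main result is that under absolute error \emph{every} scalar log-concave source is successively refinable. This covers the Gaussian, uniform, exponential, Laplacian, logistic, binomial and Poisson distributions, and it contains the Bernoulli example of~\cite{Yang} as the two-letter case. Some log-concave sources are not refinable classically, so perfect perception can create refinability. It can also destroy it: we classify the finite distortion measures, vanishing exactly on the diagonal, under which all sources are refinable, and Hamming distortion on three or more letters is not among them.

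The main difficulty is that the optimal test channels are not explicit. They are entropic optimal transport plans, a connection reviewed in~\cite{Overview}. For the distance cost on the line, such plans have been studied in the limit of vanishing regularization~\cite{DML,Ley}, whereas we must compare them at all regularization levels. We show that the Sinkhorn potential inherits log-concavity from the source, a property of the kind used in~\cite{FGP} for the quadratic cost. We then bound the derivative of the potential with respect to the Lagrange multiplier. This bound implies that all the optimal channels are generated by one Markov jump process.

\section{Problem Formulation and Definitions}

\subsection*{Notation}
Logarithms are natural, $[L]:=\{1,\dots,L\}$, and $\mathbbm{1}\{\cdot\}$ is the indicator function. A channel $W$ on a finite alphabet is identified with the matrix whose $(x,y)$ entry is $W(y|x)$, so $WT$ means $W$ followed by $T$. We abbreviate probability mass function as pmf. The relation $a\asymp b$ means that $a/b$ stays between two positive constants.

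\subsection{Problem Formulation}
The source $X^n$ is i.i.d.\ with distribution $P$ on an alphabet $\calX$. Throughout, a distortion measure satisfies
\begin{align}
\Delta(x,x)=0,\qquad 0<\Delta(x,y)<\infty\quad\text{for }x\ne y. \label{eq:faithful}
\end{align}
Either $\calX$ is finite, or $\calX=\bbR$, $\bbE|X|<\infty$ and $\Delta$ is the absolute error $|x-y|$. An encoder produces $L$ messages, and decoder $l$ reads the first $l$ of them. All terminals share a random variable $K$, independent of $X^n$, whose alphabet and distribution are unrestricted. For finite $\calX$ and $L=2$, this is the model of~\cite{Yang} with the same distortion measure at both decoders.

\subsection{Definitions}
\begin{definition}
An $(n,M_1,\dots,M_L)$-code has a stochastic encoder that maps $(X^n,K)$ to $(S_1,\dots,S_L)\in[M_1]\times\dots\times[M_L]$ and, for each $l\in[L]$, a stochastic decoder that maps $(S_1,\dots,S_l,K)$ to $\hatX_l^n\in\calX^n$.
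\end{definition}

\begin{definition}
The cumulative rates $(R_1,\dots,R_L)$ are achievable at distortion levels $(D_1,\dots,D_L)$ if some sequence of codes satisfies, for each $l\in[L]$, $\hatX_l^n\sim P^n$ and
\begin{align}
\limsup_{n\to\infty}\frac1n\log(M_1\cdots M_l)\le R_l,\qquad
\limsup_{n\to\infty}\frac1n\sum_{t\in[n]}\bbE[\Delta(X_t,\hatX_{l,t})]\le D_l .
\end{align}
The closure of the set of achievable tuples is denoted by $\calR(D_1,\dots,D_L|P)$.
\end{definition}

The RDP function under perfect perception is
\begin{align}
R(D|P):=\inf\big\{I(X;\hatX):~X\sim P,~\hatX\sim P,~\bbE[\Delta(X,\hatX)]\le D\big\}. \label{eq:rdp}
\end{align}
The single-decoder converse~\cite{Saldi,Wagner} gives $R_l\ge R(D_l|P)$ for every achievable tuple with positive distortion levels.

\begin{definition}
The source $P$ is $L$-layer refinable under $\Delta$ if
\begin{align}
\big(R(D_1|P),\dots,R(D_L|P)\big)\in\calR(D_1,\dots,D_L|P) \label{eq:corner}
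\end{align}
for all $D_1>\dots>D_L>0$. It is successively refinable if it is $L$-layer refinable for every $L$.
\end{definition}
Thus refinability always refers to strong-sense perfect perception with unlimited common randomness. We say \emph{classically} refinable when the perception constraint is removed from both the code and~\eqref{eq:rdp}.

\begin{definition}
A source is log-concave if it has a log-concave density on $\bbR$, or if it has a pmf $(p_i)$ on $\bbZ$ whose support consists of consecutive integers and which satisfies $p_i^2\ge p_{i-1}p_{i+1}$ for all $i$.
\end{definition}

\section{Main Results}

\begin{theorem}\label{thm:main}
Under absolute error, strong-sense perfect perception and unlimited common randomness, every log-concave source $P$ is successively refinable. That is, for every $L$ and all $D_1>\dots>D_L>0$,
\begin{align}
\calR(D_1,\dots,D_L|P)=\big\{(R_1,\dots,R_L):~R_l\ge R(D_l|P)\text{ for all }l\in[L]\big\}.
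\end{align}
\end{theorem}

Section~\ref{sec:main} contains the proof. The next theorem shows that the hypotheses on the source and on the distortion measure are both needed, even for finite alphabets and two layers.

\begin{theorem}\label{thm:sharp}
The following statements hold.
\begin{enumerate}
\item[(a)] For every $s<0$, there is a positive decreasing pmf $(p_i)$ on $\{0,1,2,3\}$ that is $s$-concave, meaning that $i\mapsto p_i^s$ is convex, and is not two-layer refinable under absolute error.
\item[(b)] Let $(p_i)$ be a positive pmf on $\{0,\dots,m\}$ that is not log-concave. There are a positive integer $k$ and a log-concave pmf $(q_i)$ such that the pmf proportional to $p_i^kq_i$ is not two-layer refinable under absolute error.
\item[(c)] Let $\Delta(x,y)=\delta(y-x)$ on $\bbZ$ satisfy~\eqref{eq:faithful}, with $\delta(j)$ nondecreasing for $j\ge0$ and nonincreasing for $j\le0$. All finitely supported log-concave sources are successively refinable under $\Delta$ if and only if $\delta(j)=j\delta(1)$ and $\delta(-j)=j\delta(-1)$ for all $j\ge0$.
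\end{enumerate}
\end{theorem}

Our last theorem identifies when no assumption on the source is needed.

\begin{theorem}\label{thm:circle}
Let $2\le|\calX|<\infty$ and let $\Delta$ satisfy~\eqref{eq:faithful}. Every source on $\calX$ is successively refinable under $\Delta$ if and only if there are $C>0$ and distinct points $t_x\in[0,C)$, $x\in\calX$, such that
\begin{align}
\Delta(x,y)=(t_y-t_x)\bmod C. \label{eq:clock}
\end{align}
A symmetric $\Delta$, such as Hamming distortion, has this form if and only if $|\calX|=2$.
\end{theorem}

Theorems~\ref{thm:sharp} and~\ref{thm:circle} are proved in Section~\ref{sec:sharp}. Three comments are in order. Firstly, Theorem~\ref{thm:main} is exact at every resolution, and it requires no smoothness or symmetry. On a finite alphabet its proof gives the jump rates of a Markov process that starts at $X$, has distribution $P$ at all times, and passes through the optimal reconstructions from fine to coarse.

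Secondly, the Bernoulli result of~\cite{Yang} lies in the intersection of two different families. On two letters, Hamming distortion is both an absolute error and a clockwise distance. Theorems~\ref{thm:main} and~\ref{thm:circle} extend the result along these two lines, while the extension to Hamming distortion on larger alphabets, which the classical theory suggests, is false.

Thirdly, for finite alphabets and two layers a finite rate of common randomness suffices in Theorem~\ref{thm:main}. Choosing the auxiliary variables in~\cite[Section V-A]{Yang} to be the reconstructions built below shows that the rate $H(X)-R(D_1|P)$ is enough.

\section{Examples}
The following three sources show that the classical and perceptual notions of refinability are incomparable.

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item[(a)] Under absolute error, the uniform source on $\{-2,\dots,2\}$ is successively refinable, but it is not classically refinable at $(D_1,D_2)=(43/40,14/15)$.
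\item[(b)] Under absolute error, Gerrish's source $\big(\frac{1-p}{2},p,\frac{1-p}{2}\big)$ on $\{0,1,2\}$ is successively refinable for every $p\in(0,1)$.
\item[(c)] Under Hamming distortion, the source $\big(\frac{1-\varepsilon}{3},\frac{2(1-\varepsilon)}{3},\varepsilon\big)$ is not two-layer refinable for any sufficiently small $\varepsilon>0$.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:examples}. For small $p$, the source in (b) is the counterexample to classical refinability given in~\cite{EC}, whereas the source in (c) is classically refinable by the same paper. Perfect perception reverses both conclusions. Part (b) also shows that log-concavity is not necessary for an individual source.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Section~\ref{sec:reduce} reduces the theorem to a statement about finite matrices, Lemma~\ref{lem:degraded}. Section~\ref{sec:potential} proves two estimates for the Sinkhorn potential, and Section~\ref{sec:generator} uses them to prove that lemma.

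\subsection{General Results and Reduction to Finite Alphabets}\label{sec:reduce}
The coding step is standard, and its proof is deferred to Appendix~\ref{app:coding}.

\begin{lemma}\label{lem:coding}
Suppose that $X,\hatX_1,\dots,\hatX_L$ each have distribution $P$ and that, for all $l\in[L]$,
\begin{align}
\bbE[\Delta(X,\hatX_l)]\le D_l,\qquad I(X;\hatX_1,\dots,\hatX_l)\le R(D_l|P)<\infty. \label{eq:chain}
\end{align}
Then~\eqref{eq:corner} holds.
\end{lemma}

Let $P$ be positive on a finite alphabet with at least two letters. Letters of probability zero may be discarded, and a point mass is trivially refinable. By Sinkhorn's theorem~\cite{Sinkhorn}, for each $\lambda>0$ exactly one coupling of $P$ with itself has the form
\begin{align}
\pi_\lambda(x,y)=a(x)b(y)e^{-\lambda\Delta(x,y)},\qquad a,b>0. \label{eq:gibbs}
\end{align}
Write $W_\lambda(y|x):=\pi_\lambda(x,y)/P(x)$ and $D(\lambda):=\bbE_{\pi_\lambda}[\Delta]$. For any coupling $\pi$ of $P$ with itself, the Lagrangian $I_\pi(X;\hatX)+\lambda\bbE_\pi[\Delta]$ equals the relative entropy of $\pi$ with respect to $\pi_\lambda$ plus a constant. Hence $\pi_\lambda$ is the unique minimizer of the Lagrangian, and the unique minimizer in~\eqref{eq:rdp} at $D=D(\lambda)$.

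Uniqueness and compactness imply that $\pi_\lambda$ is continuous in $\lambda$ and tends to $P\times P$ as $\lambda\to0$. Comparison with the identity coupling gives $D(\lambda)\le H(X)/\lambda$. Different values of $\lambda$ give different couplings, because their cross ratios differ, and adding the two strict optimality inequalities shows that $D(\lambda)$ is strictly decreasing. Thus $D(\cdot)$ is a bijection from $(0,\infty)$ onto $(0,D_{\max})$, where $D_{\max}:=\bbE_{P\times P}[\Delta]$.

The next lemma is the Markov condition of~\cite{Koshelev,EC} in the present setting.

\begin{lemma}\label{lem:markov}
For such a source, successive refinability and two-layer refinability are each equivalent to the following condition:
\begin{align}
\text{for all }0<\lambda<\mu\text{ there is a channel }T\text{ with }W_\lambda=W_\mu T. \label{eq:degraded}
\end{align}
Under this condition, variables satisfying~\eqref{eq:chain} exist for all $D_1>\dots>D_L>0$.
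\end{lemma}
\begin{proof}
Assume~\eqref{eq:degraded}. For levels $D_l\ge D_{\max}$, let $\hatX_l\sim P$ be independent of everything else. Write each remaining level as $D_l=D(\lambda_l)$, and use~\eqref{eq:degraded} to build a Markov chain $X-\hatX_L-\hatX_{L-1}-\cdots$ with $(X,\hatX_l)\sim\pi_{\lambda_l}$. Then~\eqref{eq:chain} holds, and Lemma~\ref{lem:coding} gives successive refinability.

Conversely, by~\cite[Theorem 1]{Yang}, every $(R_1,R_2)\in\calR(D_1,D_2|P)$ satisfies $R_1\ge I(X;\hatX_1)$ and $R_2\ge I(X;\hatX_1,\hatX_2)$ for some variables that have distribution $P$ and meet the distortion levels. Two-layer refinability therefore gives~\eqref{eq:chain} at $(D(\lambda),D(\mu))$. Uniqueness forces $(X,\hatX_1)\sim\pi_\lambda$, $(X,\hatX_2)\sim\pi_\mu$ and $I(X;\hatX_1|\hatX_2)=0$. Take $T=P_{\hatX_1|\hatX_2}$.
\end{proof}

\begin{lemma}\label{lem:degraded}
Under absolute error, every positive log-concave pmf on $\{0,\dots,m\}$, $m\ge1$, satisfies~\eqref{eq:degraded}.
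\end{lemma}

We now deduce Theorem~\ref{thm:main}. If $P$ is a log-concave pmf, let $P_k$ be its normalized restriction to $[-k,k]$. If $P$ has a log-concave density $f$, let $P_k$ put mass proportional to $f(j/k)$ at $j/k$ for $|j|\le k^2$. For large $k$, in both cases, $P_k$ is a finitely supported log-concave pmf up to a change of scale. Log-concave densities and pmfs decay at least exponentially, and $f$ has at most two discontinuities. By dominated convergence, $P_k\to P$ weakly and the first absolute moments converge. Hence there are couplings of $X\sim P$ and $X'\sim P_k$ with $\varepsilon_k:=\bbE|X-X'|\to0$.

Pass both coordinates of a test coupling independently through $P_{X'|X}$, or through $P_{X|X'}$. The triangle and data-processing inequalities give
\begin{align}
R(D+2\varepsilon_k|P_k)\le R(D|P),\qquad R(2\varepsilon_k|P)\le H(P_k)<\infty .
\end{align}
By the second bound, the convex function $R(\cdot|P)$ is finite, and therefore continuous, on $(0,\infty)$. The first bound then yields
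\begin{align}
\limsup_{k\to\infty}R(D|P_k)\le R(D|P)\qquad\text{for all }D>0. \label{eq:usc}
\end{align}

Fix $D_1>\dots>D_L>0$. Lemmas~\ref{lem:markov} and~\ref{lem:degraded} provide joint distributions on $\bbR^{L+1}$ that satisfy~\eqref{eq:chain} for $P_k$. Their marginals converge, so a subsequence converges weakly to a distribution whose marginals all equal $P$. Expected absolute error and mutual information are lower semicontinuous under weak convergence; for the latter see~\cite{Posner}. By~\eqref{eq:usc}, the limit satisfies~\eqref{eq:chain} for $P$. Lemma~\ref{lem:coding} now gives Theorem~\ref{thm:main}.

\subsection{Estimates for the Sinkhorn Potential}\label{sec:potential}
Let $(p_i)$ be a positive pmf on $\{0,\dots,m\}$, extended by zero to $\bbZ$, and let $\theta:=e^\lambda>1$. By uniqueness, $\pi_\lambda$ is symmetric, so
\begin{align}
\pi_\lambda(i,j)=a_ia_j\theta^{-|i-j|} \label{eq:sym}
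\end{align}
for a unique positive vector $(a_0,\dots,a_m)$. The Jacobian of the row sums with respect to $(\log a_i)$ has the positive definite quadratic form $\frac12\sum_{i,j}\pi_\lambda(i,j)(\xi_i+\xi_j)^2$. By the implicit function theorem, each $a_i$ is smooth in $\lambda$.

For $i\in\bbZ$, define the potential and its successive ratios by
\begin{align}
z_i:=(\theta-\theta^{-1})^{-1/2}\sum_{j=0}^m\theta^{-|i-j|}a_j,\qquad \rho_i:=\frac{z_{i+1}}{z_i}.
\end{align}
Then $\rho_i\in[\theta^{-1},\theta]$, with $\rho_i=\theta$ for $i<0$ and $\rho_i=\theta^{-1}$ for $i\ge m$. The marginal constraint and the identity
\begin{align}
(\theta+\theta^{-1})\theta^{-|k|}-\theta^{-|k-1|}-\theta^{-|k+1|}=(\theta-\theta^{-1})\mathbbm{1}\{k=0\} \label{eq:kernel}
\end{align}
give
\begin{align}
(\theta+\theta^{-1})z_i-z_{i-1}-z_{i+1}&=\frac{p_i}{z_i},\qquad i\in\bbZ, \label{eq:z}\\
W_\lambda(j|i)&=\frac{p_j\,\theta^{-|i-j|}}{(\theta-\theta^{-1})z_iz_j},\qquad 0\le i,j\le m. \label{eq:W}
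\end{align}

\subsubsection{Log-Concavity of the Potential}
\begin{lemma}\label{lem:lc}
If $(p_i)$ is log-concave, then $\rho_i$ is nonincreasing in $i$.
\end{lemma}
\begin{proof}
The number $\sigma_i:=z_i^2-z_{i-1}z_{i+1}$ has the sign of $\rho_{i-1}-\rho_i$, so it is nonnegative for $i\le0$ and for $i\ge m$. Multiply~\eqref{eq:z} at $i+1$ by $z_i$, and subtract~\eqref{eq:z} at $i$ multiplied by $z_{i+1}$. This gives
\begin{align}
\sigma_{i+1}-\sigma_i=\frac{p_{i+1}}{\rho_i}-p_i\rho_i .
\end{align}
Suppose that $\sigma$ has a negative minimum, attained at $i$. Then $0<i<m$, and
\begin{align}
\rho_i^2\le\frac{p_{i+1}}{p_i}\le\frac{p_i}{p_{i-1}}\le\rho_{i-1}^2,
\end{align}
where the three inequalities use $\sigma_{i+1}\ge\sigma_i$, log-concavity, and $\sigma_i\le\sigma_{i-1}$, respectively. Hence $\sigma_i\ge0$, a contradiction.
\end{proof}

\subsubsection{The Derivative of the Potential}
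Let $G_i:=-\partial z_i/\partial\lambda$. The key estimate is that $G$ obeys the same ratio bounds as $z$.

\begin{lemma}\label{lem:key}
We have $G_i>0$ for all $i\in\bbZ$. If $\rho_i$ is nonincreasing in $i$, then also
\begin{align}
\theta^{-1}\le\frac{G_{i+1}}{G_i}\le\theta\qquad\text{for all }i\in\bbZ. \label{eq:key}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: a formula for $G$.} Let $\Lambda:=2(\theta+\theta^{-1})$. Differentiating~\eqref{eq:z} gives
\begin{align}
d_iG_i-G_{i-1}-G_{i+1}=(\theta-\theta^{-1})z_i,\qquad
d_i:=\theta+\theta^{-1}+\frac{p_i}{z_i^2}=\Lambda-\rho_i-\frac1{\rho_{i-1}}, \label{eq:G}
\end{align}
where the last equality is~\eqref{eq:z} divided by $z_i$. The sequence $G$ is bounded, because $z_i=\theta^iz_0$ for $i\le0$ and $z_i=\theta^{m-i}z_m$ for $i\ge m$. Since $d_i\ge\theta+\theta^{-1}>2$, equation~\eqref{eq:G} has at most one bounded solution.

Let $\Phi$ and $\Psi$ be the solutions of the homogeneous equation with $\Phi_i=\theta^i$ for $i\le0$ and $\Psi_i=\theta^{-i}$ for $i\ge m$. Their ratios $\alpha_i:=\Phi_{i+1}/\Phi_i$ and $\beta_i:=\Psi_i/\Psi_{i+1}$ satisfy
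\begin{align}
\alpha_i=d_i-\frac1{\alpha_{i-1}},\qquad \beta_i=d_{i+1}-\frac1{\beta_{i+1}}. \label{eq:riccati}
\end{align}
By induction, $\Phi$ and $\Psi$ are positive and $\alpha_i,\beta_i\ge\theta$. The Wronskian $\omega:=\Phi_{i+1}\Psi_i-\Phi_i\Psi_{i+1}$ does not depend on $i$, and $\omega\ge(\theta-\theta^{-1})\Phi_i\Psi_i$. It follows that
\begin{align}
G_i=\frac{\theta-\theta^{-1}}{\omega}\sum_{j\in\bbZ}\Phi_{\min\{i,j\}}\Psi_{\max\{i,j\}}z_j, \label{eq:green}
\end{align}
since the right side solves~\eqref{eq:G} and is at most $\sum_jz_j<\infty$. In particular, $G_i>0$.

Now assume that $\rho_i$ is nonincreasing. The reflection $i\mapsto m-i$ preserves this assumption and exchanges the two bounds in~\eqref{eq:key}, so we prove only the upper one. Fix $i$ and set
\begin{align}
U:=\sum_{j\le i}\frac{\Phi_jz_j}{\Phi_iz_i},\qquad V:=\sum_{j>i}\frac{\Psi_jz_j}{\Psi_{i+1}z_{i+1}} .
\end{align}
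By~\eqref{eq:green}, the pair $(G_i,G_{i+1})$ is a positive multiple of $(\beta_iU+\rho_iV,\;U+\alpha_i\rho_iV)$. Thus we must show that
\begin{align}
(\theta\beta_i-1)U\ge\rho_i(\alpha_i-\theta)V. \label{eq:goal}
\end{align}

\emph{Step 2: bounds on $\alpha_i$ and $U$.} We claim that $\alpha_j+\rho_j\le2\theta$ for all $j$. Equality holds for $j<0$. If the claim holds at $j-1$, then~\eqref{eq:G} and~\eqref{eq:riccati} give
\begin{align}
\alpha_j+\rho_j=\Lambda-\frac1{\alpha_{j-1}}-\frac1{\rho_{j-1}}\le\Lambda-\frac4{\alpha_{j-1}+\rho_{j-1}}\le2\theta .
\end{align}
The claim follows, and it implies $\alpha_j\rho_j\le\theta^2$. Comparing $U$ with a geometric series, we obtain
\begin{align}
0\le\alpha_i-\theta\le\theta-\rho_i,\qquad U\ge\frac{\theta^2}{\theta^2-1}. \label{eq:left}
\end{align}
If $\rho_i=\theta$, the right side of~\eqref{eq:goal} vanishes and we are done. Assume from now on that $\rho_i<\theta$.

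\emph{Step 3: bounds on $\beta_i$ and $V$.} For $\rho\in[\theta^{-1},\theta]$, let $r=r(\rho)\ge\theta$ be the larger root of
\begin{align}
r+\frac1r+\rho+\frac1\rho=\Lambda. \label{eq:r}
\end{align}
Since $\frac{\mathrm d\log r}{\mathrm d\log\rho}=-\frac{\rho-\rho^{-1}}{r-r^{-1}}\le1$, the function $\rho/r(\rho)$ is nondecreasing. So is
\begin{align}
\rho+\frac1{r(\rho)}=\frac{\Lambda}{1+r(\rho)/\rho}. \label{eq:mono}
\end{align}
We claim that $\beta_j\ge r(\rho_j)$ for all $j$. Both sides equal $\theta$ for $j\ge m$. If the claim holds at $j+1$, then
\begin{align}
\beta_j&=\Lambda-\frac1{\rho_j}-\rho_{j+1}-\frac1{\beta_{j+1}}
\ge\Lambda-\frac1{\rho_j}-\rho_{j+1}-\frac1{r(\rho_{j+1})}\\
&\ge\Lambda-\frac1{\rho_j}-\rho_j-\frac1{r(\rho_j)}=r(\rho_j), \label{eq:ind}
\end{align}
where~\eqref{eq:ind} uses $\rho_{j+1}\le\rho_j$ and the monotonicity of~\eqref{eq:mono}. This proves the claim.

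Write $\rho:=\rho_i$ and $r:=r(\rho_i)$. For $j>i$, the ratio of consecutive terms of $V$ is $\rho_j/\beta_j\le\rho_j/r(\rho_j)\le\rho/r<1$. Therefore
\begin{align}
\beta_i\ge r,\qquad V\le\frac r{r-\rho}. \label{eq:right}
\end{align}

\emph{Step 4: conclusion.} Expanding both sides and using~\eqref{eq:r} verifies that
\begin{align}
(\theta r-1)(r-\rho)=r(\theta-\rho)\Big(\rho+r-\frac2\theta\Big). \label{eq:identity}
\end{align}
Consequently,
\begin{align}
(\theta\beta_i-1)U-\rho(\alpha_i-\theta)V
&\ge\frac{\theta^2(\theta r-1)}{\theta^2-1}-\frac{\rho r(\theta-\rho)}{r-\rho}\label{eq:fin1}\\
&=\frac{r(\theta-\rho)\,(\theta^2r+\rho-2\theta)}{(r-\rho)(\theta^2-1)},\label{eq:fin2}
\end{align}
where~\eqref{eq:fin1} follows from~\eqref{eq:left} and~\eqref{eq:right}, and~\eqref{eq:fin2} follows from~\eqref{eq:identity}. Finally, $\theta^2r+\rho\ge\theta^3+\theta^{-1}\ge2\theta$. This proves~\eqref{eq:goal}.
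\end{proof}

\subsection{Proof of Lemma~\ref{lem:degraded}}\label{sec:generator}
Matrices of the form~\eqref{eq:W} have tridiagonal inverses~\cite{GK}. In our case, with $c_i:=z_iz_{i+1}$,
\begin{align}
(W_\lambda^{-1}f)_i=f_i-\frac{c_i(f_{i+1}-f_i)-c_{i-1}(f_i-f_{i-1})}{p_i},\qquad f_{-1}:=f_0,\quad f_{m+1}:=f_m. \label{eq:inverse}
\end{align}
To check this, let $f_i=W_\lambda(j|i)$ be column $j$. Formula~\eqref{eq:W}, read at $i=-1$ and $i=m+1$, agrees with the boundary convention. The numerator in~\eqref{eq:inverse} equals
\begin{align}
z_i(z_{i+1}f_{i+1}+z_{i-1}f_{i-1})-z_if_i(z_{i+1}+z_{i-1})=p_if_i-p_j\mathbbm{1}\{i=j\},
\end{align}
by~\eqref{eq:kernel} and~\eqref{eq:z}. So the right side of~\eqref{eq:inverse} is $\mathbbm{1}\{i=j\}$, as required.

Define
\begin{align}
Q_\lambda:=\frac{\partial W_\lambda^{-1}}{\partial\lambda}\,W_\lambda,\qquad
h_i:=-\frac{\partial\log c_i}{\partial\lambda}=\frac{G_i}{z_i}+\frac{G_{i+1}}{z_{i+1}}>0,\qquad
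A_i:=\theta^iz_i(\theta-\rho_i)\ge0 .
\end{align}
The rows of $Q_\lambda$ sum to zero, because $W_\lambda$ and $W_\lambda^{-1}$ fix the constant vector. For column $j$ and $-1\le k<j$, formula~\eqref{eq:W} gives $c_k(f_{k+1}-f_k)=\kappa_jA_k$, where $\kappa_j:=p_j\theta^{-j}/((\theta-\theta^{-1})z_j)>0$. Differentiating the coefficients in~\eqref{eq:inverse}, we obtain
\begin{align}
Q_\lambda(i,j)=\frac{\kappa_j}{p_i}\big(h_iA_i-h_{i-1}A_{i-1}\big),\qquad 0\le i<j\le m. \label{eq:rates}
\end{align}

Now let $(p_i)$ be log-concave. By Lemma~\ref{lem:lc}, $\rho_i\le\rho_{i-1}$, and hence $A_i\ge\theta\rho_{i-1}A_{i-1}$. By Lemma~\ref{lem:key}, $G_k/z_k\le\theta\rho_k\,G_{k+1}/z_{k+1}$ for every $k$. Adding the cases $k=i-1$ and $k=i$, and using $\rho_i\le\rho_{i-1}$ again, gives $h_{i-1}\le\theta\rho_{i-1}h_i$. Therefore
\begin{align}
h_{i-1}A_{i-1}\le h_i\,\theta\rho_{i-1}A_{i-1}\le h_iA_i .
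\end{align}
So $Q_\lambda(i,j)\ge0$ for $i<j$, and by reflection also for $i>j$. Thus $Q_\lambda$ is a Markov generator that depends continuously on $\lambda$.

Fix $\mu>0$ and let $T_t:=W_\mu^{-1}W_{\mu-t}$ for $0\le t<\mu$. Since $\partial W_\lambda/\partial\lambda=-W_\lambda Q_\lambda$,
\begin{align}
\frac{\mathrm dT_t}{\mathrm dt}=T_tQ_{\mu-t},\qquad T_0=I. \label{eq:forward}
\end{align}
This is the forward equation of a time-inhomogeneous Markov chain on a finite set, so $T_t$ is a stochastic matrix. Taking $t=\mu-\lambda$ gives~\eqref{eq:degraded}. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:circle}}\label{sec:sharp}

\subsection{A Necessary Condition}
When a source is nearly concentrated on two letters, those letters determine the channel $T$ in~\eqref{eq:degraded}. Each rare letter then imposes an equation on $\Delta$.

\begin{lemma}\label{lem:two}
Let $\calX$ be finite and let $y_0\ne y_1$ belong to $\calX$. Suppose that a sequence of two-layer refinable sources, positive on $\calX$, converges to the pmf with mass $1/3$ at $y_0$ and $2/3$ at $y_1$. Then every $x\in\calX$ satisfies
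\begin{align}
\Delta(x,y_1)=\Delta(x,y_0)+\Delta(y_0,y_1)\quad\text{or}\quad\Delta(x,y_0)=\Delta(x,y_1)+\Delta(y_1,y_0). \label{eq:between}
\end{align}
\end{lemma}
\begin{proof}
Set $C:=\Delta(y_0,y_1)+\Delta(y_1,y_0)$ and $s_x:=\big(\Delta(x,y_0)+\Delta(y_0,y_1)-\Delta(x,y_1)\big)/C$. Then $s_{y_0}=0$, $s_{y_1}=1$, and~\eqref{eq:between} says that $s_x\in\{0,1\}$.

Fix $\lambda$. Any limit point of the couplings $\pi_\lambda$ along the sequence is supported on $\{y_0,y_1\}^2$, and its two off-diagonal entries have a common value $\xi$. By~\eqref{eq:gibbs},
\begin{align}
\xi^2=e^{-\lambda C}\big(\tfrac13-\xi\big)\big(\tfrac23-\xi\big),
\end{align}
which determines $\xi=\xi_\lambda\in(0,1/3)$. Also by~\eqref{eq:gibbs}, $W_\lambda(y|x)$ is proportional in $y$ to $W_\lambda(y|y_0)e^{\lambda(\Delta(y_0,y)-\Delta(x,y))}$. Hence $W_\lambda(\cdot|x)$ converges to the pmf on $\{y_0,y_1\}$ that gives $y_1$ the mass $F_\lambda(s_x)$, where
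\begin{align}
\frac{F_\lambda(s)}{1-F_\lambda(s)}=\frac{\xi_\lambda}{\frac13-\xi_\lambda}\,e^{\lambda Cs}. \label{eq:odds}
\end{align}

For $\lambda<\mu$, pass to a subsequence along which the channels $T$ in~\eqref{eq:degraded} converge. In the limit, $F_\lambda(s_x)$ is an affine function of $F_\mu(s_x)$ whose coefficients do not depend on $x$. Therefore
\begin{align}
\frac{F_\lambda(s_x)-F_\lambda(0)}{F_\lambda(1)-F_\lambda(0)} \label{eq:ratio}
\end{align}
does not depend on $\lambda$. As $\lambda\to0$, we have $\xi_\lambda\to2/9$, and~\eqref{eq:ratio} tends to $s_x$. As $\lambda\to\infty$, the right side of~\eqref{eq:odds} is asymptotic to $\sqrt2\,e^{\lambda C(s-1/2)}$. So~\eqref{eq:ratio} tends to $0$, $\sqrt2/(1+\sqrt2)$ or $1$, according as $s_x$ is less than, equal to, or greater than $1/2$. The two limits agree only if $s_x\in\{0,1\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
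\emph{(a)} Let $p_i$ be proportional to $(1+i\varepsilon^s)^{1/s}$ on $\{0,1,2,3\}$, so that $p_i^s$ is affine in $i$. As $\varepsilon\to0$, we have $p_0\asymp1$ and $p_1,p_2,p_3\asymp\varepsilon$. With $a_i$ as in~\eqref{eq:sym}, let $u_i:=\sum_j\theta^{-|i-j|}a_j$. From $a_iu_i=p_i$ and $a_i\le u_i$ we get $a_i\le\sqrt{p_i}\le u_i$. Since also $u_i\ge\theta^{-|i-j|}u_j$,
\begin{align}
\max_j\theta^{-|i-j|}\sqrt{p_j}\le u_i\le4\max_j\theta^{-|i-j|}\sqrt{p_j}.
\end{align}
Consider the largest likelihood ratio $\max_jW_\lambda(j|3)/W_\lambda(j|2)=\theta u_2/u_3$. For $\theta=\varepsilon^{-1/4}$, we have $u_2\asymp u_3\asymp\varepsilon^{1/2}$, so the ratio is of order $\varepsilon^{-1/4}$. For the smaller value $\theta=\varepsilon^{-1/6}$, we have $u_2\asymp\varepsilon^{1/3}$ and $u_3\asymp\varepsilon^{1/2}$, so it is of the larger order $\varepsilon^{-1/3}$. Appending a channel cannot increase a largest likelihood ratio. Hence~\eqref{eq:degraded} fails for small $\varepsilon$.

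\emph{(b)} Choose $i$ with $\gamma:=p_i^2/(p_{i-1}p_{i+1})<1$. Let $q$ be the geometric pmf on $\{i-1,i,i+1\}$ with ratio $\sqrt2\,(p_{i-1}/p_{i+1})^{k/2}$. On these three letters, $p^kq$ is proportional to $(1,\sqrt2\,\gamma^{k/2},2)$, so its normalization tends to $(1/3,0,2/3)$. Absolute error violates~\eqref{eq:between} at $(y_0,x,y_1)=(i-1,i,i+1)$, and Lemma~\ref{lem:two} proves the claim for large $k$.

\emph{(c)} Suppose that all finitely supported log-concave sources are refinable. Apply Lemma~\ref{lem:two}, with $(y_0,y_1)=(0,1)$ and $k\to\infty$, to the pmfs proportional to $2^xe^{-kx(x-1)}$ on $\{-N,\dots,N\}$. Since $N$ is arbitrary,
\begin{align}
\delta(j+1)-\delta(j)\in\{\delta(1),-\delta(-1)\}\qquad\text{for all }j\in\bbZ .
\end{align}
Monotonicity selects the first value for $j\ge0$ and the second for $j<0$. Conversely, for such a $\delta$ and identically distributed $X$ and $\hatX$, we have $\bbE[\delta(\hatX-X)]=\frac12(\delta(1)+\delta(-1))\bbE|\hatX-X|$, so Theorem~\ref{thm:main} applies. \hfill$\square$

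\subsection{Proof of Theorem~\ref{thm:circle}}
\subsubsection{Necessity}
If every source is refinable, Lemma~\ref{lem:two} gives~\eqref{eq:between} for all $x$ and all $y_0\ne y_1$. Fix a letter $o$ and let $t_y:=\Delta(o,y)$. By~\eqref{eq:between} with $x=o$, the numbers $t_y$ are distinct and $\Delta(y,y')=t_{y'}-t_y$ whenever $t_y<t_{y'}$.

Take three letters with $t_u<t_v<t_w$. Apply~\eqref{eq:between} first with $x=v$ and the pair $\{u,w\}$, and then with $x=w$ and the pair $\{u,v\}$. This gives
\begin{align}
\Delta(v,u)=\Delta(v,w)+\Delta(w,u),\qquad \Delta(w,v)=\Delta(w,u)+\Delta(u,v),
\end{align}
because the other alternatives contradict $\Delta(u,w)>\Delta(v,w)$ and $\Delta(v,u)>\Delta(w,u)$, respectively. Thus, for each of the three pairs, the round trip $\Delta(y,y')+\Delta(y',y)$ equals $\Delta(u,v)+\Delta(v,w)+\Delta(w,u)$. Pairs that share a letter have equal round trips, so all round trips have one value $C$. This is~\eqref{eq:clock}.

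\subsubsection{Sufficiency}
Label the support of the source as $0,\dots,m$, with $m\ge1$ and $t_0<\dots<t_m$. Then $\Delta(i,j)=t_j-t_i+C\,\mathbbm{1}\{j<i\}$. Define a generator $B$ by $(Bf)_i:=(f_{i+1}-f_i)/p_i$, with indices modulo $m+1$. It leaves $(p_i)$ invariant, and hence so does the resolvent $N_c:=(I-cB)^{-1}$ for $c>0$.

The channel $N_c$ walks around the circle. At letter $k$, it moves on with probability $\tau_k:=c/(p_k+c)$ and otherwise stops. With $\Theta_j:=\prod_{k<j}\tau_k$ and $\eta:=\prod_{k=0}^m\tau_k$, we get
\begin{align}
N_c(j|i)=\frac{(1-\tau_j)\Theta_j}{(1-\eta)\Theta_i}\,\eta^{\mathbbm{1}\{j<i\}} .
\end{align}
So $p_iN_c(j|i)$ has the form~\eqref{eq:gibbs} with $e^{-\lambda C}=\eta$, and $N_c=W_\lambda$ by uniqueness. As $c$ increases from $0$ to $\infty$, the corresponding $\lambda$ decreases from $\infty$ to $0$. For $c'<c$, the resolvent identity reads
\begin{align}
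N_c=N_{c'}\Big[\frac{c'}cI+\Big(1-\frac{c'}c\Big)N_c\Big].
\end{align}
The bracket is a channel, so~\eqref{eq:degraded} holds and Lemma~\ref{lem:markov} applies.

Finally, a symmetric measure of the form~\eqref{eq:clock} places any two distinct letters at distance $C/2$, which allows only two letters. Every measure on two letters has the form~\eqref{eq:clock}. \hfill$\square$

\section{Conclusion}
Under strong-sense perfect perception with unlimited common randomness, layered coding is free for every scalar log-concave source under absolute error. On a finite alphabet, with a distortion measure satisfying~\eqref{eq:faithful}, it is free for all sources exactly when the measure is a clockwise distance. The perception constraint can therefore both create and destroy successive refinability. It remains open to describe all refinable sources under absolute error explicitly, to treat small rates of common randomness, and to handle vector sources with dependent components.

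\appendices

\section{Proof of Corollary~\ref{cor:examples}}\label{app:examples}
\emph{(a)} Refinability follows from Theorem~\ref{thm:main}. In the classical problem with slope $-\lambda$ and $q:=e^{-\lambda}$, the optimal channel is $W(y|x)=b_yq^{|x-y|}/u_x$, where $u_x:=\sum_yq^{|x-y|}b_y$. The nonnegative weights $b$ are optimal if and only if $J(y):=\sum_xq^{|x-y|}/u_x$ attains its maximum at every point of their support~\cite[Section 10.7]{CT}. They are unique up to scale, since after normalization they maximize $\sum_x\log u_x$ and the matrix $(q^{|x-y|})$ is invertible.

For $q\in[1/2,2/3)$, take
\begin{align}
b_0=\frac{1-4q+5q^2}{1-q^2},\qquad b_{\pm1}=\frac{2-3q}{1-q^2},\qquad b_{\pm2}=0 .
\end{align}
Then $u_0=1$, $u_{\pm1}=2(1-q)$ and $u_{\pm2}=2q(1-q)$. These weights are optimal because
\begin{align}
J(0)=J(\pm1)=\frac{1+q}{1-q}\ge\frac{1+q}{2q}+\frac{q(1+q)}{1-q}=J(\pm2).
\end{align}
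The largest likelihood ratio between the inputs $1$ and $0$ is $1/(2q(1-q))$. It equals $2$ at $q=1/2$, where the distortion is $14/15$, and $25/12$ at $q=3/5$, where the distortion is $43/40$. So the coarser channel is not a degraded version of the finer one, and the necessary Markov condition of~\cite{EC} fails.

\emph{(b)} Formula~\eqref{eq:rates} and the positivity of $h_i$ do not use log-concavity. By~\eqref{eq:z}, $A_i-A_{i-1}=\theta^ip_i/z_i\ge0$, and $A_{-1}=0$. Symmetry gives $c_0=c_1$, hence $h_0=h_1$. All the entries in~\eqref{eq:rates} are therefore nonnegative, as are their reflections. Equation~\eqref{eq:forward} and Lemma~\ref{lem:markov} finish the proof.

\emph{(c)} Hamming distortion violates~\eqref{eq:between} on three distinct letters, so this follows from Lemma~\ref{lem:two}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:coding}}\label{app:coding}
We simulate the layers in turn by rejection sampling, in the spirit of~\cite{Harsha}, and restore the exact output distribution by a correction similar to those in~\cite{Wagner,Yang}. Call the $n$-fold product of $P_{X\hatX_1\cdots\hatX_L}$ the target distribution. Let $I_l:=I(X;\hatX_l|\hatX_1,\dots,\hatX_{l-1})<\infty$. Let $g_l$ be the density of $P^n_{\hatX_l|X\hatX_1\cdots\hatX_{l-1}}$ with respect to $P^n_{\hatX_l|\hatX_1\cdots\hatX_{l-1}}$, which exists almost surely because $I_l$ is finite. Fix $\varepsilon>0$, and put $\gamma_l:=e^{n(I_l+\varepsilon)}$ and $M_l:=\lceil e^{n(I_l+2\varepsilon)}\rceil+1$. The message $M_l$ signals failure, and a failure is repeated in all later layers.

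Suppose that sequences have been selected in layers $1,\dots,l-1$. Using fresh common randomness, the terminals draw $M_l-1$ independent candidates from $P^n_{\hatX_l|\hatX_1\cdots\hatX_{l-1}}$ given those sequences. Let $\nu_l$ be the target conditional probability of $\{g_l\le\gamma_l\}$ given $X^n$ and the earlier selections. The encoder declares failure with probability $1-\nu_l$. Otherwise, it accepts each candidate independently with probability $g_l\mathbbm{1}\{g_l\le\gamma_l\}/\gamma_l$. It sends the index of the first accepted candidate, or declares failure if there is none.

On the event of success, the conditional subprobability distribution of the new selection is the target conditional distribution multiplied by
\begin{align}
\Big[1-\big(1-\nu_l/\gamma_l\big)^{M_l-1}\Big]\mathbbm{1}\{g_l\le\gamma_l\}.
\end{align}
This factor is at most one. By the weak law of large numbers for $\log g_l$, it tends to one in target probability. Hence the joint distribution of $X^n$ and the first $l$ selections, restricted to success, is dominated by the target distribution and has total mass tending to one.

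On success, decoder $l$ outputs the $l$-th selection. On failure, it samples from the normalized difference between $P^n$ and the subprobability distribution of that selection. Then $\hatX_l^n\sim P^n$ exactly. By domination, success contributes at most $D_l$ to the distortion. Failure contributes $o(1)$. This is immediate for finite $\calX$. For absolute error, it follows from $|X_t-\hatX_{l,t}|\le|X_t|+|\hatX_{l,t}|$, since all these variables have the same integrable distribution $P$. By the chain rule, the $l$-th cumulative rate tends to $I(X;\hatX_1,\dots,\hatX_l)+2l\varepsilon$. Letting $\varepsilon\to0$ proves~\eqref{eq:corner}. \hfill$\square$

\end{document}
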